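# Stable strong duality for composed optimization problems via a ray test and an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For composed convex problems with composed constraints and lower semicontinuous data, stable strong duality is known to be equivalent to the weak\* closedness of a set built from all multipliers. We give a characterization in terms of the primal problem alone. Suppose that the spaces are Fréchet, the data are lower semicontinuous, and the domain of the perturbation function has a closed affine hull. Then stable strong duality holds if and only if every linearly perturbed problem with finite value has two properties: its value does not decrease with infinite slope along any ray of constraint perturbations, and its implicit linear equations satisfy an error bound. No interior point is needed. The ray test alone is necessary and sufficient when the feasible perturbations span a closed subspace. The same holds, without lower semicontinuity, when the ordering cones span finite-codimensional subspaces of Fréchet spaces. In these two cases a single ray determines both the value and the solvability of the dual problem.

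**Keywords:** *composed convex problems, closed range theorem, error bounds, Farkas-type results, stable strong duality.*

## 1. Introduction

A basic question of convex optimization is when a problem and its dual have the same value and the dual has a solution. If this property survives all linear perturbations of the objective, one speaks of stable strong duality. We study it for the problem

$$\text{(CCP)}\qquad \inf_{(H\circ K)(x)\in -T_+}\,[(f\circ F)(x)+g(x)]$$

and its Fenchel–Lagrange dual (CCD), as formulated by Dang and Tran (2026).

Interiority conditions give one kind of answer (Attouch & Brezis, 1986; Zălinescu, 2002; see Vielma, 2026, for composite functions in finite dimensions). They concern the primal data, but are only sufficient. Closedness conditions are necessary and sufficient (Boţ et al., 2009; Boţ, 2010; Dinh et al., 2014). In particular, the main theorem of Dang and Tran (2026) states that strong duality holds for all perturbations in a set $\mathcal V\subset X^*$ exactly when a qualifying set $\mathcal Q$ is weak\* closed regarding $\mathcal V\times\mathbb R$. Deciding such closedness is a problem in itself, even for linear images of finite-dimensional cones (Pataki, 2007). Algebraic counterparts for conic linear programs are studied by Khanh et al. (2026).

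A third approach uses the value function. In finite dimensions, a multiplier fails to exist exactly when this function has slope $-\infty$ in some direction (Rockafellar, 1970, Corollary 29.1.2). This is false in infinite dimensions, where the standard criteria require a bound that is uniform over all directions. Examples are the bounded steepness of Gale (1967) and the conditions of Gretsky et al. (2002) and Pouchol et al. (2026). For increasing sublinear functionals on suitable ordered spaces, such uniformity is automatic (Anger & Lembcke, 1974).

We show that, in a large class of problems, infinite dimensions add only one further obstruction to stable strong duality, and that it comes from linear equations. The contributions are the following.

- For lower semicontinuous data on Fréchet spaces, with a perturbation function whose domain has a closed affine hull, $\mathcal Q$ is weak\* closed if and only if a ray test and an error bound hold (Theorem 4). The constants in the ray test may depend arbitrarily on the ray. The finite-dimensional criterion and Banach's closed range theorem are the two extreme cases.
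- Under any one of three conditions $(C_1)$–$(C_3)$, two of which need no lower semicontinuity, the ray test alone characterizes $\mathcal V$-stable strong duality for every $\mathcal V$, and the dual value is a limit along one ray (Theorem 5). This contains the Slater-type theorem of Dang and Tran (2026) and the Attouch–Brezis condition.
- For lower semicontinuous data, with $X$ a reflexive Banach space, the other spaces normed and $\operatorname{aff}\mathcal Q$ closed, it suffices to test the closedness of $\mathcal Q$ along segments (Theorem 6).

Section 2 fixes the setting. Section 3 proves Farkas-type results along rays, and Section 4 proves the duality theorems. Section 5 gives applications, together with examples on the role of the hypotheses.

## 2. Preliminaries

Let $X,Y,Z,T$ be real locally convex Hausdorff spaces. The last three are ordered by closed convex cones $Y_+,Z_+,T_+$, and a bullet indicates that a greatest element has been adjoined. The data are proper mappings

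$$F:X\to Y^\bullet,\quad K:X\to Z^\bullet,\quad H:Z\to T^\bullet,\quad f:Y\to\mathbb R\cup\{\infty\},\quad g:X\to\mathbb R\cup\{\infty\}.$$

All five are convex for the relevant orders, and $f$ and $H$ are increasing. We assume that (CCP) has a feasible point $x_0$ with finite objective value, and we put $C:=\operatorname{dom}g\cap\operatorname{dom}F\cap\operatorname{dom}K$. A scalarization such as $\gamma F$ equals $\infty$ outside $\operatorname{dom}F$, also for $\gamma=0$.

The dual feasible set is

$$\mathcal M:=\{(\gamma,\kappa,\lambda):\gamma\in\operatorname{dom}f^*,\ \lambda\in T_+^*,\ \kappa\in\operatorname{dom}(\lambda H)^*\}.$$

For $x^*\in X^*$ and $\mu=(\gamma,\kappa,\lambda)\in\mathcal M$, let

$$d_{x^*}(\mu):=-(\gamma F+g+\kappa K)^*(x^*)-f^*(\gamma)-(\lambda H)^*(\kappa).$$

The perturbed problems are

$$(\mathrm{CCP}_{x^*})\ \ \inf_{(H\circ K)(x)\in-T_+}[(f\circ F)(x)+g(x)-\langle x^*,x\rangle],\qquad (\mathrm{CCD}_{x^*})\ \ \sup_{\mu\in\mathcal M}d_{x^*}(\mu).$$

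For $\alpha\in\mathbb R$, consider the statement

$$(\mathbf q^{x^*}_\alpha)\qquad \exists\mu\in\mathcal M:\ d_{x^*}(\mu)\ge\alpha .$$

The qualifying set is $\mathcal Q:=\{(x^*,-\alpha):(\mathbf q_\alpha^{x^*})\text{ holds}\}$, and $\overline{\mathcal Q}$ is its weak\* closure. We say that $\mathcal Q$ is *closed regarding* a set if $\mathcal Q$ and $\overline{\mathcal Q}$ have the same intersection with that set.

For $\emptyset\ne\mathcal V\subset X^*$, let $\mathcal V_0$ consist of those $x^*\in\mathcal V$ for which $\operatorname{val}(\mathrm{CCP}_{x^*})$ is finite. *$\mathcal V$-stable strong duality* means that, for each $x^*\in\mathcal V_0$, the two values coincide and the dual value is attained. For $x^*\in\mathcal V\setminus\mathcal V_0$, both values are $-\infty$ and every element of $\mathcal M$ is optimal.

The following hypothesis is used only where it is stated:

**(LSC)** The functions $f,g$, the functions $\gamma F$ for $\gamma\in\operatorname{dom}f^*$, and the functions $\lambda H,\kappa K$ for $\lambda\in T_+^*$, $\kappa\in\operatorname{dom}(\lambda H)^*$, are proper, convex and lower semicontinuous.

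**Theorem 1** (Dang & Tran, 2026, Theorem 7). *Under (LSC), $\mathcal V$-stable strong duality holds if and only if $\mathcal Q$ is closed regarding $\mathcal V\times\mathbb R$.*

**Theorem 2** (Ursescu, 1975; see Zălinescu, 2002, Section 1.3). *Let $E$ be a Fréchet space, $L$ a barrelled space, and $R:E\rightrightarrows L$ a multifunction with closed convex graph. If $0\in R(0)$ and $R(E)$ is absorbing, then $R$ maps neighborhoods of $0$ to neighborhoods of $0$.*

Fréchet spaces and their subspaces of finite codimension are barrelled (Pérez Carreras & Bonet, 1987, Chapter 4).

Put $W:=Y\times Z\times T$ and $W_+:=Y_+\times Z_+\times T_+$. For $w=(y,z,t)$, define

$$\Phi(x,w):=\begin{cases}f(F(x)-y)+g(x),&\text{if }x\in C\text{ and }H(K(x)-z)\in t-T_+,\\ \infty,&\text{otherwise,}\end{cases}$$

$$v_{x^*}(w):=\inf_{x\in X}[\Phi(x,w)-\langle x^*,x\rangle],\qquad D:=\{w:\Phi(x,w)<\infty\text{ for some }x\}.$$

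The standing assumptions make $\Phi$ convex and give $\Phi(x,w+w')\le\Phi(x,w)$ for $w'\in W_+$. Thus $v_{x^*}:W\to[-\infty,\infty]$ is convex, its domain is $D\supset W_+$, and $v_{x^*}(0)=\operatorname{val}(\mathrm{CCP}_{x^*})$. The next lemma is standard perturbation theory.

**Lemma 1.** (a) *$\mathcal Q$ is the projection of $\operatorname{epi}\Phi^*$ on $X^*\times\mathbb R$, and $(\mathbf q_\alpha^{x^*})$ holds if and only if $v_{x^*}+\mu\ge\alpha$ on $W$ for some $\mu\in W^*$.*

(b) *If $v_{x^*}+\rho\ge\alpha$ on $W$ for a continuous seminorm $\rho$, then $(\mathbf q_\alpha^{x^*})$ holds.*

(c) *Under (LSC), $\Phi$ is lower semicontinuous.*

*Proof.* (a) The points of $\operatorname{dom}\Phi$ are those with $x\in C$ and

$$w=(F(x)-y',\,K(x)-z',\,H(z')+t'),\qquad y'\in\operatorname{dom}f,\ z'\in\operatorname{dom}H,\ t'\in T_+.$$

For $\mu=(\gamma,\kappa,\lambda)$, the quantity $\Phi(x,w)-\langle x^*,x\rangle+\langle\mu,w\rangle$ then equals

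$$(\gamma F+g+\kappa K-x^*)(x)+(f-\gamma)(y')+(\lambda H-\kappa)(z')+\langle\lambda,t'\rangle .$$

Minimizing the four terms separately shows that $\inf_W(v_{x^*}+\mu)=-\Phi^*(x^*,-\mu)$ equals $d_{x^*}(\mu)$ if $\mu\in\mathcal M$, and $-\infty$ otherwise.

(b) The sandwich theorem gives a continuous affine function $a$ with $\alpha-\rho\le a\le v_{x^*}$. Since $a(0)\ge\alpha$, part (a) applies.

(c) By the Fenchel–Moreau theorem for $f$ and $\lambda H$, and the bipolar theorem for $T_+$, the set $\mathcal M$ is nonempty and

$$\Phi(x,w)=\sup_{\mu\in\mathcal M}\big[(\gamma F+g+\kappa K)(x)-f^*(\gamma)-(\lambda H)^*(\kappa)-\langle\mu,w\rangle\big].$$

This is a supremum of lower semicontinuous functions. □

## 3. Farkas-type results along rays

For a direction $e\in W$, we compare $(\mathbf q^{x^*}_\alpha)$ with a statement that has one real multiplier:

$$(\mathbf r^{x^*}_{\alpha,e})\qquad \exists c\ge0\ \ \forall s\ge0:\ v_{x^*}(se)\ge\alpha-cs .$$

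### 3.1. Characterizations of the Farkas-type certificate

Call a set $S\subset W$ *shiftable* if there are neighborhoods $U_1,U_2,\dots$ of $0$ in $W$ with the following property: for every choice of $u_n\in U_n\cap\mathbb R_+S$, there are $e\in W$ and a bounded sequence $(x_n)$ in $X$ such that

$$\sup_n\Phi(x_n,e-u_n)<\infty. \tag{1}$$

Subsets of shiftable sets are shiftable. The point $e$ plays the role of an interior point of $D$, but it may depend on the sequence.

**Theorem 3** (Farkas-type result along rays). *Let $\emptyset\neq\mathcal V\subset X^*$, and assume that the set*

$$S:=\bigcup_{x^*\in\mathcal V}\{w:v_{x^*}(w)<v_{x^*}(0)\}$$

*is shiftable. For $(x^*,\alpha)\in\mathcal V\times\mathbb R$, the statement $(\mathbf q_\alpha^{x^*})$ holds if and only if $(\mathbf r^{x^*}_{\alpha,e})$ holds for every $e\in W$. Moreover,*

$$\operatorname{val}(\mathrm{CCD}_{x^*})=\min_{e\in W}\ \liminf_{s\downarrow0}v_{x^*}(se)\qquad(x^*\in\mathcal V). \tag{2}$$

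*If $\mathcal V$ is countable, there is a single $e$ that attains all these minima and satisfies $(\mathbf q_\alpha^{x^*})\Leftrightarrow(\mathbf r^{x^*}_{\alpha,e})$ for all $(x^*,\alpha)\in\mathcal V\times\mathbb R$.*

*Proof.* By Lemma 1(a), $(\mathbf q_\alpha^{x^*})$ implies $(\mathbf r^{x^*}_{\alpha,e})$ for every $e$. Hence the dual value is at most each lower limit in (2). It remains to prove the last assertion, since the others follow by applying it to singletons.

For $x^*\in\mathcal V$, let $I_{x^*}$ be the set of real $\alpha\le v_{x^*}(0)$ for which $(\mathbf q_\alpha^{x^*})$ fails. If all these sets are empty, $e=0$ works. Otherwise, choose countable sets $J_{x^*}\subset I_{x^*}$ such that every element of $I_{x^*}$ is at least as large as some element of $J_{x^*}$. List the pairs $(x^*,\alpha)$ with $\alpha\in J_{x^*}$ as $(x_n^*,\alpha_n)_{n\ge1}$, repeating each pair infinitely often.

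• *Construction of $e$.* Take continuous seminorms $\rho_n$ with $\{\rho_n<1\}\subset U_n$. By Lemma 1(b), there is $w_n$ with $v_{x_n^*}(w_n)<\alpha_n-n\rho_n(w_n)$. Choose $s_n>\rho_n(w_n)$ so that

$$v_{x_n^*}(w_n)<\alpha_n-ns_n .$$

Then $w_n\in S$ and $u_n:=w_n/s_n\in U_n$. Let $e$ and $(x_n)$ satisfy (1). With $t_n:=s_n/(1+s_n)$, we have

$$t_ne=(1-t_n)w_n+t_n(e-u_n)\in D. \tag{3}$$

• *The equivalence.* Fix a listed pair $(x^*,\alpha)$. By (1) and the boundedness of $(x_n)$, there is $m\in\mathbb R$ with $v_{x^*}(e-u_n)\le m$ for all $n$. For the infinitely many $n$ with $(x_n^*,\alpha_n)=(x^*,\alpha)$, convexity and (3) give

$$v_{x^*}(t_ne)\le(1-t_n)(\alpha-ns_n)+t_nm=\alpha-(n+\alpha-m)t_n .$$

So $(\mathbf r^{x^*}_{\alpha,e})$ fails. It then fails at every larger level, and hence for every $\alpha\in I_{x^*}$. For $\alpha>v_{x^*}(0)$ it fails at $s=0$. This proves the equivalence.

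• *The value.* Fix $x^*\in\mathcal V$ and put $\varphi(s):=v_{x^*}(se)$ and $\ell:=\liminf_{s\downarrow0}\varphi(s)$. Since $t_1e\in D$, convexity gives $\ell\le\varphi(0)$. Let $\alpha<\ell$ be real. There is $\delta\in\,]0,t_1]$ with $\alpha\le\varphi<\infty$ on $[0,\delta]$. For $s\ge\delta$, convexity gives

$$\varphi(s)\ge\varphi(0)+s\,\frac{\varphi(\delta)-\varphi(0)}{\delta}.$$

Thus $(\mathbf r^{x^*}_{\alpha,e})$ holds, and so does $(\mathbf q^{x^*}_\alpha)$. Therefore $\operatorname{val}(\mathrm{CCD}_{x^*})\ge\ell$. □

### 3.2. Sufficient conditions for shiftability

The following lemma replaces the use of interior points.

**Lemma 2.** *Let $\Omega$ be a closed convex subset of a Fréchet space $E$, with $0\in\Omega$. Let $\pi$ be a continuous linear map from $E$ into a locally convex Hausdorff space, and suppose that $L:=\operatorname{span}\pi(\Omega)$ is barrelled. Then there are neighborhoods $O_n$ of $0$ in $L$ such that, for every choice of $u_n\in O_n$, there are $a,c_n\in\Omega$ with*

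$$c_n\to a,\qquad \pi(c_n)=\pi(a)-u_n\quad(n\ge1).$$

*Proof.* Let $(B_n)$ be a decreasing base of neighborhoods of $0$ in $E$. Define $R(a,b):=\{\pi(a-b)\}$ on $\Omega\times\Omega$, with empty values elsewhere. Its graph is closed and convex. Its range is convex, symmetric and spans $L$, so it is absorbing. By Theorem 2,

$$O_n:=2^{-n}\pi\big((\Omega\cap B_n)-(\Omega\cap B_n)\big)$$

is a neighborhood of $0$ in $L$.

Write $u_n=2^{-n}\pi(a_n-b_n)$ with $a_n,b_n\in\Omega\cap B_n$. Since $a_n\to0$, the series $a:=\sum_{k\ge1}2^{-k}a_k$ converges. Its partial sums lie in $\Omega$, so $a\in\Omega$. Replacing $a_n$ by $b_n$ in this series shows that $c_n:=a+2^{-n}(b_n-a_n)\in\Omega$. These points have the required properties. □

Consider the conditions

- $(C_1)$ $X,Y,Z,T$ are Fréchet spaces, (LSC) holds, and $\operatorname{span}D$ is closed.
- $(C_2)$ $Y,Z,T$ are Fréchet spaces, and $W_+-W_+$ has finite codimension in $W$.
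- $(C_3)$ For some $\hat x\in X$, the function $\Phi(\hat x,\cdot)$ is bounded above on a nonempty open set.

Condition $(C_2)$ involves only the ordered spaces. It holds for Banach lattices such as $L^p$, and for the self-adjoint Hilbert–Schmidt operators with the semidefinite order. It also allows finitely many additional equality constraints.

**Lemma 3.** *Each of $(C_1)$, $(C_2)$, $(C_3)$ implies that $D$ is shiftable. Hence Theorem 3 then applies to every $\mathcal V$.*

*Proof.* Under $(C_1)$, the set

$$\Omega_\Phi:=\operatorname{epi}\Phi-(x_0,0,\Phi(x_0,0))\subset X\times W\times\mathbb R \tag{4}$$

is closed by Lemma 1(c). Apply Lemma 2 to it, with $\pi$ the projection on $W$, so that $L=\operatorname{span}D$. Choose $U_n$ with $U_n\cap L\subset O_n$. For $u_n\in U_n\cap L$, we obtain a convergent sequence $(x_n,e-u_n,r_n)$ in $\operatorname{epi}\Phi$. This gives (1).

Under $(C_2)$, the inclusion $W_+\subset D$ yields points $(\bar x_i,\bar w_i)\in\operatorname{dom}\Phi$, $1\le i\le k$, such that

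$$L:=\operatorname{span}D=W_+-W_++\operatorname{span}\{\bar w_1,\dots,\bar w_k\}.$$

This space has finite codimension, so it is barrelled. Apply Lemma 2 with

$$\Omega=\Big\{\theta\in\mathbb R^k_+:\sum_i\theta_i\le1\Big\}\times W_+,\qquad\pi(\theta,w)=\sum_i\theta_i\bar w_i+w,$$

and choose $U_n$ as before. We get $e-u_n\in\sum_i\theta^n_i\bar w_i+W_+$, with $\theta^n$ in the simplex. The sequence $x_n:=x_0+\sum_i\theta_i^n(\bar x_i-x_0)$ is bounded. By monotonicity and convexity, $\Phi(x_n,e-u_n)$ is at most the largest of the numbers $\Phi(x_0,0)$ and $\Phi(\bar x_i,\bar w_i)$.

Under $(C_3)$, let $U$ be the open set and pick $e\in U$. Take $U_n=e-U$ and $x_n=\hat x$. □

**Remark 1.** The series in Lemma 2 adapts the classical proof that positive functionals are automatically continuous. Translating null sequences into a set is also the idea behind shift-compactness (Bingham & Ostaszewski, 2010).

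Anger and Lembcke (1974) give conditions under which every increasing sublinear functional with values in $\mathbb R\cup\{\infty\}$ is lower semicontinuous at $0$. Results of that kind can be applied to directional derivatives. We therefore claim no novelty for the ray test alone when the cones are generating, or in the elementary case $(C_3)$. Condition $(C_1)$ and Theorem 4 below do not require large cones: all three cones may be $\{0\}$.

## 4. Stable strong duality for composed problems with composed constraints

Define

$$\mathcal L:=\operatorname{span}(\operatorname{dom}\Phi-(x_0,0)),\qquad N:=\{x\in X:(x,0)\in\mathcal L\}.$$

Every feasible point with finite objective value lies in $x_0+N$. The main theorem uses the hypothesis

**(AH)** $X,Y,Z,T$ are Fréchet spaces, (LSC) holds, and $\operatorname{aff}\operatorname{dom}\Phi$ is closed.

Under (AH), both $\mathcal L$ and $N$ are closed. This hypothesis does not by itself imply duality: every finite-dimensional problem satisfying (LSC) satisfies it. The next lemma gives a test in terms of the data.

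**Lemma 4.** *Let $X,Y,Z,T$ be Fréchet spaces and assume (LSC). If $C$, $\operatorname{dom}f$ and $\operatorname{epi}H:=\{(z,t):H(z)\in t-T_+\}$ have closed affine hulls, then (AH) holds.*

*Proof.* Put $G(x):=(F(x),K(x),0)$ for $x\in C$, and

$$B:=\{(y,z,t):-y\in\operatorname{dom}f,\ (-z,t)\in\operatorname{epi}H\}.$$

Then $\operatorname{dom}\Phi=\{(x,w):x\in C,\ w-G(x)\in B\}$. The subspaces $X_0:=\operatorname{span}(C-x_0)$ and $M:=\operatorname{span}(B-B)$ are closed. Also $W_+\subset M$, because $B+W_+\subset B$.

Let $q:W\to W/M$ be the quotient map. Since $G$ is $W_+$-convex, $qG$ is affine on $C$. So there is a linear map $\Lambda:X_0\to W/M$ with $qG(x)-qG(x_0)=\Lambda(x-x_0)$ on $C$. We claim that

$$\mathcal L=\{(x,w)\in X_0\times W:qw=\Lambda x\}. \tag{5}$$

The inclusion $\subset$ follows from $-G(x_0)\in B$. Equality holds because $\mathcal L$ contains $\{0\}\times M$ and projects onto $X_0$.

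It remains to show that $\Lambda$ is continuous. Apply Lemma 2 to the set (4) and the projection on $X$, so that $L=X_0$. If $\Lambda$ were discontinuous, we could choose $u_n\in O_n$ with all $\Lambda u_n$ outside a fixed neighborhood of $0$. The lemma gives a null sequence $a-c_n=(u_n,w_n,r_n)$ with $(u_n,w_n)\in\mathcal L$. Then $\Lambda u_n=qw_n\to0$, a contradiction. □

In the situation of Lemma 4, (5) gives $N=\ker\Lambda$. Thus $x_0+N$ is the solution set of the linear equation $\Lambda(x-x_0)=0$ that is implicit in the problem. Moreover, $(C_1)$ holds exactly when $\Lambda$ has closed range.

For $x^*$ with $v_{x^*}(0)$ finite, we introduce two conditions.

**$(\mathrm{RAY}_{x^*})$** For every $e\in W$,
$$\inf_{s>0}\frac{v_{x^*}(se)-v_{x^*}(0)}{s}>-\infty .$$

**$(\mathrm{EB}_{x^*})$** For every continuous seminorm $p$ on $X$, there is a continuous seminorm $\rho$ on $W$ such that
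$$\Phi(x,w)-\langle x^*,x\rangle\le v_{x^*}(0)\ \Longrightarrow\ \operatorname{dist}_p(x,x_0+N)\le\rho(w).$$

Here $\operatorname{dist}_p$ is the distance measured with $p$. In Banach spaces the last inequality reads $\operatorname{dist}(x,x_0+N)\le c\|w\|$. It concerns the distance to an affine subspace, and no error bound for the feasible set is required.

**Theorem 4** (Stable strong duality I). *Assume (AH). Let $\emptyset\ne\mathcal V\subset X^*$ satisfy $\mathcal V+N^\perp=\mathcal V$, as is the case for $\mathcal V=X^*$. The following statements are equivalent:*

(a) *$\mathcal Q$ is closed regarding $\mathcal V\times\mathbb R$.*

(b) *$\mathcal V$-stable strong duality holds for the pair* (CCP)–(CCD).

(c) *$(\mathrm{RAY}_{x^*})$ and $(\mathrm{EB}_{x^*})$ hold for every $x^*\in\mathcal V_0$.*

*The implication* (c) ⇒ (b) *holds under (AH) for every nonempty $\mathcal V$.*

*Proof.* [(a) ⇔ (b)] This is Theorem 1.

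[(b) ⇒ (c)] Fix $x^*\in\mathcal V_0$ and put $\alpha:=v_{x^*}(0)$. Lemma 1(a) gives $(\mathrm{RAY}_{x^*})$. Let

$$\Sigma:=\{(x,w):\Phi(x,w)-\langle x^*,x\rangle\le\alpha\}.$$

Each $\xi\in N^\perp$ is constant on $x_0+N$, so $v_{x^*+\xi}(0)=\alpha-\langle\xi,x_0\rangle$. Since $x^*+\xi\in\mathcal V_0$, Lemma 1(a) provides $\mu_\xi\in W^*$ with

$$\Phi(x,w)-\langle x^*+\xi,x\rangle+\langle\mu_\xi,w\rangle\ge\alpha-\langle\xi,x_0\rangle\qquad\text{for all }(x,w).$$

Consequently,

$$\langle\xi,x-x_0\rangle\le\langle\mu_\xi,w\rangle\qquad\text{for all }(x,w)\in\Sigma. \tag{6}$$

Suppose that $(\mathrm{EB}_{x^*})$ fails for a seminorm $p$. Let $\rho_1\le\rho_2\le\cdots$ be seminorms generating the topology of $W$. There are $(x_n,w_n)\in\Sigma$ with

$$\delta_n:=\operatorname{dist}_p(x_n,x_0+N)>n^2\rho_n(w_n).$$

Put $x_n':=n(x_n-x_0)/\delta_n$ and $w_n':=nw_n/\delta_n$. Then $\rho_n(w'_n)<1/n$, so $w_n'\to0$. Applying (6) to $\xi$ and $-\xi$ shows that $(\langle\xi,x_n'\rangle)$ is bounded for each $\xi\in N^\perp=(X/N)^*$. Weakly bounded sets are bounded, so the image of $(x_n')$ in $X/N$ is bounded. But $\operatorname{dist}_p(\cdot,N)$ induces a continuous seminorm on $X/N$, and $\operatorname{dist}_p(x_n',N)=n$. This is a contradiction.

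[(c) ⇒ (b)] Fix $x^*\in\mathcal V_0$, and put $\alpha:=v_{x^*}(0)$ and $S:=\{w:v_{x^*}(w)<\alpha\}$. We show that $S$ is shiftable.

Apply Lemma 2 to the set (4) and the projection on $X\times W$. Here $L=\mathcal L$, which is a Fréchet space by (AH). Choose continuous seminorms $p_n$ on $X$ and $\sigma_n$ on $W$ with

$$\{(x,w)\in\mathcal L:p_n(x)<1,\ \sigma_n(w)<1\}\subset O_n .$$

Let $\rho_n$ correspond to $p_n$ in $(\mathrm{EB}_{x^*})$, and put $U_n:=\{\rho_n+\sigma_n<1\}$.

Let $u_n\in U_n\cap\mathbb R_+S$, say $u_n=\theta w$ with $\theta\ge0$ and $w\in S$. Choose $x$ with $\Phi(x,w)-\langle x^*,x\rangle<\alpha$. Then

$$(\theta(x-x_0),u_n)\in\mathcal L,\qquad \operatorname{dist}_{p_n}(\theta(x-x_0),N)\le\rho_n(u_n)<1 .$$

Subtracting a suitable element of $N$ from $\theta(x-x_0)$, we obtain $h_n\in X$ with $(h_n,u_n)\in O_n$. Lemma 2, applied to these pairs, gives $e\in W$ and a convergent sequence $(x_n,e-u_n,r_n)$ in $\operatorname{epi}\Phi$. Thus (1) holds and $S$ is shiftable.

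Condition $(\mathrm{RAY}_{x^*})$ says that $(\mathbf r^{x^*}_{\alpha,e})$ holds for every $e$. Theorem 3, applied to $\{x^*\}$, now gives $(\mathbf q^{x^*}_\alpha)$, which is strong duality at $x^*$. This part did not use $\mathcal V+N^\perp=\mathcal V$. □

**Theorem 5** (Stable strong duality II). *Assume one of $(C_1)$, $(C_2)$, $(C_3)$, and let $\emptyset\ne\mathcal V\subset X^*$ be arbitrary. Then $\mathcal V$-stable strong duality holds if and only if $(\mathrm{RAY}_{x^*})$ holds for every $x^*\in\mathcal V_0$.*

*Whether or not there is a duality gap, formula* (2) *holds for all $x^*\in X^*$, and*

$$\mathcal Q=\{(x^*,-\alpha):(\mathbf r^{x^*}_{\alpha,e})\text{ holds for every }e\in W\}.$$

*For countable $\mathcal V$, one suitable direction $e$ determines $\mathcal Q\cap(\mathcal V\times\mathbb R)$ in this formula, and so determines the dual values and the attainment of the finite ones.*

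*Proof.* Combine Lemma 3 with Theorem 3. For the first assertion, take $\alpha=v_{x^*}(0)$. □

**Remark 2.** Only directions $e\in\mathbb R_+D$ with $-e\notin\mathbb R_+D$ need to be tested. If $e\notin\mathbb R_+D$, then $v_{x^*}(se)=\infty$ for $s>0$. If $v_{x^*}(-\delta e)\le m<\infty$ for some $\delta>0$, convexity gives

$$v_{x^*}(se)\ge v_{x^*}(0)-s\,\frac{m-v_{x^*}(0)}{\delta}.$$

So the ray test is automatic when $\mathbb R_+D$ is a subspace. With $(C_1)$, this recovers the Attouch–Brezis condition that $\mathbb R_+D$ be a closed subspace. The Slater-type condition $(C_0)$ of Dang and Tran (2026), at a point with finite objective value, makes $\Phi(\hat x,\cdot)$ bounded above near $0$. Their Theorem 5 and Corollary 6 therefore follow from the case $(C_3)$.

Lemma 2 can also be applied on the dual side.

**Theorem 6** (Stable strong duality III). *Let $X$ be a reflexive Banach space and $Y,Z,T$ normed spaces. Assume (LSC) and that $\operatorname{aff}\mathcal Q$ is closed. Then $\mathcal V$-stable strong duality holds if and only if $\mathcal Q$ contains every $\zeta\in\mathcal V\times\mathbb R$ for which some segment $]\zeta,\eta]$, $\eta\ne\zeta$, lies in $\mathcal Q$.*

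*Proof.* By Theorem 1, it suffices to find such a segment for each $\zeta\in\overline{\mathcal Q}\setminus\mathcal Q$. By Lemma 1, $\mathcal Q$ is the projection of the closed convex subset $\operatorname{epi}\Phi^*$ of the Banach space $X^*\times W^*\times\mathbb R$. After a translation, Lemma 2 applies with $L=\operatorname{span}(\mathcal Q-\mathcal Q)$.

By reflexivity and convexity, $\zeta$ lies in the norm closure of $\mathcal Q$, and hence in $\operatorname{aff}\mathcal Q$. Choose $\zeta_n\in\mathcal Q$ with $u_n:=n(\zeta_n-\zeta)\in O_n$. The lemma gives $\eta\in\mathcal Q$ with $\eta-u_n\in\mathcal Q$ for all $n$. Then

$$\frac{\eta+n\zeta}{n+1}=\frac{\eta-u_n}{n+1}+\frac{n\zeta_n}{n+1}\in\mathcal Q\qquad(n\ge1),$$

and convexity gives $]\zeta,\eta]\subset\mathcal Q$. □

## 5. Applications

### 5.1. DC composed problems

Let $h:X\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous. Let (DCP) be the problem of minimizing $f\circ F+g-h$ over the feasible points of (CCP) at which $f\circ F+g$ is finite.

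**Corollary 1.** *Assume (AH) and statement* (c) *of Theorem 4 for $\mathcal V=\operatorname{dom}h^*$. Then*

$$\operatorname{val}(\mathrm{DCP})=\inf_{x^*\in\operatorname{dom}h^*}\ \max_{\mu\in\mathcal M}\,[h^*(x^*)+d_{x^*}(\mu)].$$

*Proof.* As in Toland (1978), writing $h=h^{**}$ and exchanging two infima gives $\operatorname{val}(\mathrm{DCP})=\inf_{x^*\in\operatorname{dom}h^*}[h^*(x^*)+v_{x^*}(0)]$. Now apply (c) ⇒ (b) of Theorem 4. □

### 5.2. Special cases: conic linear systems

Let $A:X\to T$ be continuous and linear. Take $Y=\{0\}$, $f=0$, $g=0$, $F=0$, $Z=T$, $Z_+=T_+$, $H=\mathrm{id}$ and $K=A$. Then

$$\mathcal Q=A^*(T_+^*)\times\mathbb R_+,\qquad v_{x^*}(0,z,t)=-\sup\{\langle x^*,x\rangle:Ax\le z+t\}. \tag{7}$$

**Corollary 2.** *Let $X,T$ be Banach spaces, and suppose that $T_+-T_+$ is closed. Then $A^*(T_+^*)$ is weak\* closed if and only if both of the following hold:*

(i) *There is $c\ge0$ with $\operatorname{dist}(x,A^{-1}(T_+-T_+))\le c\operatorname{dist}(Ax,-T_+)$ for all $x\in X$.*

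(ii) *Every $x^*\in X^*$ that is bounded above on $\{x:Ax\le0\}$ is bounded above on $\{x:Ax\le e\}$ for each $e\in T$.*

*Proof.* Here $\mathcal L=\{(x,0,z,t):Ax-z-t\in T_+-T_+\}$ is closed, and $N=A^{-1}(T_+-T_+)$. By (7) and positive homogeneity, (ii) is the ray test for all $x^*$ with finite value. Since $\Phi$ is an indicator function, $(\mathrm{EB}_0)$ is an inequality on all of $\operatorname{dom}\Phi$. It is equivalent to (i), and it implies every other $(\mathrm{EB}_{x^*})$. Apply Theorem 4 with $\mathcal V=X^*$. □

For $T_+=\{0\}$, condition (ii) is automatic and (i) says that $A$ has closed range. This is Banach's closed range theorem. For a generating cone, (i) is automatic.

The codimension requirement in $(C_2)$ is optimal in the following sense.

**Corollary 3.** *Fix a closed convex cone $T_+$ in a Fréchet space $T$. Consider all problems of Section 2 with $Y=\{0\}$, $Z=T$, $Z_+=T_+$ and arbitrary $X$. The ray test characterizes strong duality for all these problems and all $x^*$ with finite value if and only if $T_+-T_+$ has finite codimension.*

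*Proof.* Sufficiency follows from Theorem 5. If the codimension is infinite, choose vectors $t_n$ that are linearly independent modulo $T_+-T_+$, and rescale them so that $t_n\to0$. Let $X$ be the space of finitely supported sequences with the $\ell^1$ norm. Put $Ax:=\sum_nx_nt_n$ and $\langle x^*,x\rangle:=\sum_nx_n$. Both maps are continuous.

Each system $Ax\le e$ has at most one solution. By (7), $v_{x^*}(0)=0$ and $(\mathrm{RAY}_{x^*})$ holds. Strong duality would give $\lambda\in T^*$ with $\langle\lambda,t_n\rangle=1$ for all $n$, which contradicts $t_n\to0$. □

### 5.3. Illustrative examples

On $\ell^2$, let $Px:=(x_n/n)_n$ and $b:=(1/n)_n$. Note that $b\notin P(\ell^2)$.

**Example 1** (Neither condition in Theorem 4(c) can be dropped). Take $A=P$ in Corollary 2. For $T_+=\{0\}$, (ii) holds and (i) fails. For $T_+=\ell^2_+$, (i) holds and (ii) fails: the functional $b$ is nonpositive on $\{Px\le0\}$, but it is unbounded above on $\{Px\le b\}=\{x:x_n\le1\text{ for all }n\}$.

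In the first case, strong duality holds at $x^*=0$ although $(\mathrm{EB}_0)$ fails. So the assumption $\mathcal V+N^\perp=\mathcal V$ cannot be omitted from (b) ⇒ (c).

**Example 2** (The error bound does not force $\operatorname{span}D$ to be closed). Let $Ax=(Px,x,-x)$ and $T_+=\{0\}\times\ell^2_+\times\ell^2_+$. Then $\operatorname{dist}(Ax,-T_+)\ge\|x\|$, and each set $\{Ax\le e\}$ is bounded. Thus (i) and (ii) hold. However,

$$\operatorname{span}D=\{(0,z,t):z+t\in P(\ell^2)\times\ell^2\times\ell^2\}$$

is not closed. Theorem 4 applies here, while none of $(C_1)$–$(C_3)$ holds.

**Example 3** (The closed affine hull cannot be omitted). Let $X=\mathbb R$, $Y=\ell^2$, $Y_+=\{0\}$, $Z=T=\{0\}$, and let $F,g,H,K$ vanish. Put $f(Pu):=\|u-b\|^2$, and $f:=\infty$ outside $P(\ell^2)$. The sublevel sets of $f$ are weakly compact, so (LSC) holds. The set $\operatorname{aff}\operatorname{dom}\Phi\cong\mathbb R\times P(\ell^2)$ is not closed.

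Only $x^*=0$ gives a finite value. The ray test holds because, on each open ray, $v_0$ is either the restriction of a quadratic polynomial with value $v_0(0)$ at $0$, or identically $\infty$. The error bound holds because $N=X$. A dual solution would be a subgradient $\gamma\in\partial f(0)$, and this forces $P\gamma=-2b$, which is impossible.

**Example 4** (A quasi-interior direction need not be decisive). Let $X=\mathbb R$, with $g(x)=-\sqrt x$ for $x\ge0$ and $g(x)=\infty$ otherwise. Take $Y=\{0\}$, $f=0$, $Z=T=\ell^2$ with the usual order, $K(x)=xb$ and $H=\mathrm{id}$. For $e\in\ell^2_+$,

$$v_0(0,0,se)=-\sqrt{s\,\inf_n ne_n}.$$

The direction $e=b$ detects the failure of strong duality. The strictly positive direction $e=(1/n^2)_n$ does not. So the direction in Theorem 5 cannot be an arbitrary quasi-interior point of the cone.

## 6. Conclusion

Under (AH), stable strong duality for (CCP)–(CCD) can fail in exactly two ways. For some linear perturbation with finite value, either the value falls with infinite slope along a ray, or the implicit linear equations have no error bound. This turns the weak\* closedness condition into two independent properties of the primal problem. Under any of $(C_1)$–$(C_3)$, the ray test alone decides strong duality for every set of perturbations, and rays also determine the qualifying set and the dual value when there is a gap.

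## References

Anger, B., & Lembcke, J. (1974). Hahn-Banach type theorems for hypolinear functionals on preordered topological vector spaces. *Pacific J. Math.* 54, no. 1.

Attouch, H., & Brezis, H. (1986). Duality for the sum of convex functions in general Banach spaces. In *Aspects of Mathematics and its Applications*, North-Holland, 125–133.

Bingham, N. H., & Ostaszewski, A. J. (2010). Normed versus topological groups: dichotomy and duality. *Dissertationes Math.* 472.

Boţ, R. I. (2010). *Conjugate Duality in Convex Optimization*. Springer.

Boţ, R. I., Grad, S. M., & Wanka, G. (2009). Generalized Moreau–Rockafellar results for composed convex functions. *Optimization* 58, 917–933.

Dang, H. L., & Tran, H. M. (2026). Stable strong duality for composed optimization problems with composed constraints. *Dong Thap University Journal of Science, Natural Sciences Issue*. https://doi.org/10.52714/dthu.ns.2670.1925

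Dinh, N., Vallet, G., & Volle, M. (2014). Functional inequalities and theorems of the alternative involving composite functions. *J. Glob. Optim.* 59, 837–863.

Gale, D. (1967). A geometric duality theorem with economic applications. *Rev. Econ. Stud.* 34, 19–24.

Gretsky, N. E., Ostroy, J. M., & Zame, W. R. (2002). Subdifferentiability and the duality gap. *Positivity* 6, 261–274.

Khanh, P. D., Khoa, V. V. H., & Mo, T. H. (2026). Algebraic Farkas lemma and strong duality for perturbed conic linear programming. arXiv:2601.10390.

Pataki, G. (2007). On the closedness of the linear image of a closed convex cone. *Math. Oper. Res.* 32, 395–412.

Pérez Carreras, P., & Bonet, J. (1987). *Barrelled Locally Convex Spaces*. North-Holland.

Pouchol, C., Trélat, E., & Zhang, C. (2026). Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel-Rockafellar duality. arXiv:2603.11859.

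Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Toland, J. F. (1978). Duality in nonconvex optimization. *J. Math. Anal. Appl.* 66, 399–415.

Ursescu, C. (1975). Multifunctions with convex closed graph. *Czechoslovak Math. J.* 25, 438–441.

Vielma, J. P. (2026). Convex analysis for composite functions without K-convexity. arXiv:2601.10843.

Zălinescu, C. (2002). *Convex Analysis in General Vector Spaces*. World Scientific.
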